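# Feedback Capacity Formulas and Sharp Power Thresholds of AGN Channels Driven by Fully Unstable Noise of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a closed-form formula for vector Additive Gaussian Noise (AGN) channels whose noise comes from a fully unstable, reachable and observable state-space model of any order, with initial state known at both ends. The coefficients may be constant. They may also vary ergodically, provided they are known in advance and satisfy uniform bounds. The formula equals the capacity over all feedback codes if and only if the power reaches a threshold determined by a Hankel norm. For nonwhite time-invariant noise with arbitrary poles and zeros, again with known initial state, we also show that (i) an optimal time-invariant strategy has nonsingular innovations exactly when all poles lie outside the unit circle and the power exceeds this threshold, (ii) the scalar first-order channel has an explicit feedback capacity for all parameters, and (iii) on scalar channels, feedback fails to increase capacity exactly when all poles lie outside the unit circle and the power reaches a second explicit threshold.

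## I. Introduction

We study the channel
$$Y_t=X_t+V_t\in\mathbb R^p,\qquad \frac1n\sum_{t=1}^n\mathbf E|X_t|^2\le\kappa,\qquad \kappa>0,\tag{I.1}$$
with noise
$$S_{t+1}=F_tS_t+G_tW_t,\qquad V_t=H_tS_t+D_tW_t,\qquad S_1=s\in\mathbb R^r.\tag{I.2}$$
Here $r\ge1$, the $W_t\in N(0,I_p)$ are independent, and each $D_t$ is invertible. Both terminals know $s$ and all coefficients in advance.

A feedback code sends $X_t=e_t(M,Y^{t-1})$, where the message $M$ is uniform and independent of the noise. The feedback capacity $C(\kappa)$ is the supremum of the rates, in nats, achievable with vanishing error probability. The nonfeedback capacity is $C^{nfb}(\kappa)$. Neither depends on $s$, whose effect can be subtracted.

We have two goals.

1) To extend the first-order formula of Louka, Kourtellaris and Charalambous [1] to every order and dimension, to time-varying coefficients and to unrestricted codes, with its exact range of validity.

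2) To decide when the optimal input needs an innovations part, and when it needs feedback at all.

Each theorem assumes one of the following conditions.

**Condition (TI), time-invariant noise.** The coefficients are constant, $(F,G)$ is controllable and $(F,H)$ is observable.

This covers every nonwhite vector autoregressive moving average (ARMA) noise with nondegenerate driving noise. Its transfer function is $T(z)=D+H(zI-F)^{-1}G$, and its poles $c_1,\dots,c_r$ are the eigenvalues of $F$. Poles and zeros are unrestricted.

**Condition (FU), fully unstable noise.** The coefficients, indexed by $t\in\mathbb Z$, are a sample path of a bounded stationary ergodic process. Each $F_t$ is invertible and $D_t^{-1}$ is bounded. Put $\Phi_{t,u}=F_t^{-1}\cdots F_{u-1}^{-1}$ and $\Phi_{t,t}=I$. For some constants $b$ and $\rho<1$, and all $t\le u$,
$$\|\Phi_{t,u}\|\le b\rho^{u-t},\qquad Q_t\triangleq\sum_{j<t}\Phi_{j,t}^TH_j^TH_j\Phi_{j,t}\succeq b^{-1}I.\tag{I.3}$$
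Finally, the state is reachable: $\operatorname{cov}(S_{\tau+1})\succ0$ for some $\tau$.

Statements under (FU) hold for almost every coefficient path, and expectations are taken with the path fixed. A (TI) noise satisfies (FU) exactly when all $|c_i|>1$.

The noise of [1], normalized to unit driving variance, is
$$\text{ARMA}(a,c):\quad V_t=cV_{t-1}+W_t-aW_{t-1},\qquad a\ne c.\tag{I.4}$$
It satisfies (TI) with $F=c$, $H=c-a$ and $G=D=1$. For driving variance $K_W$, replace $\kappa$ by $\kappa/K_W$.

### A. Literature Review

*1) Stable noise.* Cover and Pombra [2] gave an $n$-block characterization for general Gaussian noise. Butman [4] adapted the Schalkwijk–Kailath code [3] to autoregressive noise. Yang, Kavčić and Tatikonda [5] reduced the input to a linear function of the state estimation error plus an independent innovation $Z_t$.

Kim [6] obtained the stable first-order formula through the assertion that $Z_t$ can be removed. Derpich and Østergaard [7] found a gap in that step. Fay and Sabag [8] closed it for scalar stationary noise with rational spectrum; see also Su, Xu and Han [9] and Su and Han [10].

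*2) Unstable noise of first order.* Charalambous, Kourtellaris and Loyka [11] treated (I.4) with $a=0$. Theorem II.4 of [1] gives the rate
$$\frac12\log\Big(c^2\kappa+\frac{c(c-2a+a^2c)}{c^2-1}\Big)\tag{I.5}$$
on two regions of $(a,c)$ with $|c|>1$, above a power $\kappa_{min}$. Both papers optimize over time-invariant strategies subject to detectability and stabilizability. Nonfeedback capacity with unstable noise is characterized in [14].

*3) Convex characterizations.* Sabag, Kostina and Hassibi [12], [13] expressed the feedback capacity of time-invariant vector channels, stable or not, as a convex program. For autoregressive noise at unit power, they observed numerically that the innovation switches on near $c=1.5$ and that the gain from feedback becomes negligible for large $c$. Their program does not cover time-varying coefficients.

### B. Main Problem: Summary of Results and Comparisons

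**Problem I.1.**
(a) What replaces (I.5) for general fully unstable noise, and for which powers is it the capacity?
(b) When does an optimal strategy have nonsingular innovations?
(c) When is $C(\kappa)=C^{nfb}(\kappa)$?

Under (FU), the recursion (I.2) has an *anticausal* solution with bounded variance,
$$S_t^\circ=-\sum_{u\ge t}\Phi_{t,u+1}G_uW_u,\qquad V_t^\circ=H_tS_t^\circ+D_tW_t.\tag{I.6}$$
Put $P_t=\operatorname{cov}(S_t^\circ)$ and
$$\mathcal P_t=\operatorname{cov}\begin{pmatrix}S_t^\circ\\-V_t^\circ\end{pmatrix},\qquad \mathcal Q_t=\operatorname{diag}(Q_t,I_p),\qquad \sigma_t^2=\lambda_{\max}(\mathcal Q_t\mathcal P_t).$$
By ergodicity, the following are constants:
$$\gamma=\lim_n\frac1n\sum_{t=1}^n\log\Big|\frac{\det F_t}{\det D_t}\Big|,\qquad N=\lim_n\frac1n\sum_{t=1}^n\mathbf E|V_t^\circ|^2,\qquad \sigma=\sup_t\sigma_t.$$
Define
$$\overline C(\kappa)\triangleq\gamma+\frac p2\log\frac{\kappa+N}{p},\qquad \kappa_H\triangleq p\sigma^2-N.\tag{I.7}$$

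The main result, Theorem II.2, states that under (FU),
$$C(\kappa)=\overline C(\kappa)\quad\text{if and only if}\quad\kappa\ge\kappa_H.$$
Theorem II.3 answers (b) under (TI). Theorem II.4 gives the capacity of (I.4) for all $(a,c,\kappa)$. Theorem II.5 answers (c) for scalar (TI) noise. For higher-order noise, we do not obtain a closed-form feedback capacity when $\kappa<\kappa_H$ or when some $|c_i|\le1$.

**Remark I.1.** The number $\sigma_t$ is the norm of the linear map $(W_u)_{u\ge t}\mapsto(V_j^\circ)_{j\le t}$. Indeed, if $W_u=0$ for $u<t$, then $\sum_{j<t}|V_j^\circ|^2=S_t^{\circ T}Q_tS_t^\circ$.

For constant coefficients, write $T(z)=\sum_{j\ge0}T_jz^j$ on the unit disc. Then $V_t^\circ=\sum_jT_jW_{t+j}$, so
$$N=\sum_{j\ge0}\operatorname{tr}T_jT_j^T,\qquad \sigma=\big\|(T_{i+j})_{i,j\ge0}\big\|.\tag{I.8}$$
Both are computed from the Lyapunov equations $F^TQF=Q+H^TH$ and $FPF^T=P+GG^T$.

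This Hankel norm is the one in the distance formulas of Nehari [15] and Arveson [16]. The matrix $\mu Q^{-1}-P$ used below is familiar from Glover's state-space treatment [17]. These results motivate the threshold, but the proofs do not use them.

## II. Characterization of Feedback Capacity

### A. Achievable Rates of Time-Varying Channel Input Strategies

For any gains $L_t$, the receiver can run the observer
$$\widehat S_1=s,\qquad U_t=Y_t-H_t\widehat S_t,\qquad \widehat S_{t+1}=F_t\widehat S_t+L_tU_t.$$
Its error $E_t=S_t-\widehat S_t$ satisfies $E_1=0$ and
$$U_t=H_tE_t+X_t+D_tW_t,\qquad E_{t+1}=F_tE_t+G_tW_t-L_tU_t.\tag{II.1}$$
At time $t$ the encoder can compute $W^{t-1}$, and hence $E_t$, from the feedback. With $h$ denoting differential entropy, every code satisfies
$$I(M;Y^n)=h(Y^n)-\sum_{t=1}^nh(D_tW_t),\qquad h(Y^n)=h(U^n).\tag{II.2}$$
By Fano's inequality, a bound $I(M;Y^n)\le nR+o(n)$ for all codes implies $C(\kappa)\le R$.

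For a symmetric matrix $\Sigma=\begin{pmatrix}K&B^T\\B&\Pi\end{pmatrix}$ of size $r+p$, set
$$\Theta_t=\begin{pmatrix}F_t&0\\H_t&I\end{pmatrix},\qquad
\mathcal T_t(\Sigma)=\Theta_t\Sigma\Theta_t^T+\begin{pmatrix}G_t\\D_t\end{pmatrix}\begin{pmatrix}G_t\\D_t\end{pmatrix}^T=\begin{pmatrix}\Omega&\Xi\\\Xi^T&\Psi\end{pmatrix}.$$
When $\Psi=\Psi_t(\Sigma)\succ0$, define the Kalman gain, the Riccati map and the rate by
$$L_t(\Sigma)=\Xi\Psi^{-1},\qquad \mathcal R_t(\Sigma)=\Omega-\Xi\Psi^{-1}\Xi^T,\qquad J_t(\Sigma)=\tfrac12\log\det\Psi-\log|\det D_t|.$$
For every $L$,
$$(I,\,-L)\,\mathcal T_t(\Sigma)\,(I,\,-L)^T=\mathcal R_t(\Sigma)+(L-L_t(\Sigma))\Psi(L-L_t(\Sigma))^T.\tag{II.3}$$
Thus $\mathcal R_t$ is a minimum of increasing affine maps, so it is increasing and concave on $\{\Psi\succ0\}$. The rate $J_t$ is also increasing and concave there.

If $\Sigma\succeq0$, then $\Psi\succeq D_tD_t^T\succ0$. In that case $\Sigma$ is the covariance of $(E_t,X_t)$ under the strategy of [5], [1],
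$$X_t=\Lambda E_t+Z_t,\qquad \Lambda=BK^\dagger,\qquad K_Z=\operatorname{cov}(Z_t)=\Pi-BK^\dagger B^T.\tag{II.4}$$

The next lemma turns such strategies into codes. The code follows the refinement principle of [3], [6], [12], and its noise-free loading step is taken from [8].

**Lemma II.1.** Suppose $\operatorname{cov}(S_{\tau+1})\succ0$. Let $\Sigma_t\succeq0$ satisfy $K_{t+1}=\mathcal R_t(\Sigma_t)$ for $t\ge1$, with $K_1$ arbitrary, and let $\limsup_n\frac1n\sum_{t\le n}\operatorname{tr}\Pi_t\le\kappa$. Then
$$C(\kappa)\ge\liminf_n\frac1n\sum_{t=1}^nJ_t(\Sigma_t).$$

*Proof.* Put $d=r+p$, and split $\Sigma_t^{1/2}$ into its first $r$ rows $\mathsf E_t$ and last $p$ rows $\mathsf X_t$. For $t>\tau$ use the gain $L_t=L_t(\Sigma_t)$. The two matrices
$$\begin{pmatrix}\mathsf E_{t+1}&0\\0&\Psi_t^{1/2}\end{pmatrix},\qquad
\begin{pmatrix}I&-L_t\\0&I\end{pmatrix}\begin{pmatrix}F_t\mathsf E_t&G_t\\H_t\mathsf E_t+\mathsf X_t&D_t\end{pmatrix}$$
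have the same size, and each times its transpose equals $\operatorname{diag}(K_{t+1},\Psi_t)$. Hence the second equals the first times an orthogonal matrix $O_t$.

Partition $O_t=(O_t^{ij})$ into blocks of sizes $d$ and $p$. Then $O_t^{22}=\Psi_t^{-1/2}D_t$. The diagonal blocks of an orthogonal matrix have determinants of equal modulus, so
$$|\det O_t^{11}|=e^{-J_t(\Sigma_t)}.\tag{II.5}$$

*Encoder.* A message is a point $\theta$ of the unit ball of $\mathbb R^d$. For $t\le\tau$, use $L_t=G_tD_t^{-1}$ and send $X_t=-H_tE_t-D_tv_t$. This gives $E_{t+1}=F_tE_t+G_tv_t$. By reachability, vectors $v_t$ linear in $\theta$ produce $E_{\tau+1}=\mathsf E_{\tau+1}\theta$ with bounded energy.

Fix $\epsilon\in(0,1)$ and put $m=\lfloor(1-\epsilon)n\rfloor$. Set $\xi_{\tau+1}=\theta$. For $\tau<t\le m$ let
$$X_t=\mathsf X_t\xi_t,\qquad \begin{pmatrix}\xi_{t+1}\\\eta_t\end{pmatrix}=O_t\begin{pmatrix}\xi_t\\W_t\end{pmatrix},$$
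and send zero afterwards. Induction in (II.1) gives $E_t=\mathsf E_t\xi_t$ and $U_t=\Psi_t^{1/2}\eta_t$.

Given $\theta$, the vector $\xi_t$ is Gaussian, and $\mathbf E\xi_t\xi_t^T\preceq I$ by induction. Thus $\mathbf E|X_t|^2\le\operatorname{tr}\Pi_t$ for $\tau<t\le m$, and the power constraint holds for large $n$.

*Decoder.* The receiver knows each $\eta_t$, and $\xi_t=(O_t^{11})^T\xi_{t+1}+(O_t^{21})^T\eta_t$. It can therefore compute
$$\theta-\Gamma\xi_{m+1},\qquad \Gamma=(O_{\tau+1}^{11})^T\cdots(O_m^{11})^T.$$
Take a singular value decomposition $\Gamma=\sum_is_iu_iw_i^T$. Use as messages all $\theta$ with
$$u_i^T\theta\in2e^{\epsilon n}s_i\mathbb Z\cap[0,d^{-1/2}],\qquad i=1,\dots,d.$$
There are at least $(2\sqrt d\,e^{\epsilon n})^{-d}/|\det\Gamma|$ of them.

Rounding each coordinate fails only if $|w_i^T\xi_{m+1}|\ge e^{\epsilon n}$ for some $i$. This has probability at most $de^{-2\epsilon n}$. Apply (II.5) and let $\epsilon\to0$. ∎

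### B. Feedback Capacity of Time-Invariant Noise

The following program is that of Sabag, Kostina and Hassibi [12], and the converse is their averaging argument. We include a proof in the form needed here, with known initial state and arbitrary zeros.

**Theorem II.1.** Under (TI),
$$C(\kappa)=\max\{J(\Sigma):\ \Sigma\succeq0,\ \operatorname{tr}\Pi\le\kappa,\ K\preceq\mathcal R(\Sigma)\}.\tag{II.6}$$
Some maximizer satisfies the algebraic Riccati equation $K=\mathcal R(\Sigma)$.

We call any maximizer with $K=\mathcal R(\Sigma)$ an *optimal time-invariant strategy*.

*Proof.* Choose $L$ with $F-LH$ nilpotent, and a Euclidean norm $|\cdot|_*$ in which $F-LH$ has norm at most $1/2$. Let $(E,X)$ be centered with feasible covariance $\Sigma$, and let $W\in N(0,I)$ be independent of it. By (II.3),
$$K\preceq\operatorname{cov}\big((F-LH)E-LX+(G-LD)W\big).$$
So $x=(\mathbf E|E|_*^2)^{1/2}$ satisfies $x\le x/2+\text{const}$. The feasible set is therefore compact, and it contains $0$.

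Replacing $K$ by $\mathcal R(\Sigma)$ preserves feasibility and does not decrease $J$. Hence a maximizer with the largest $\operatorname{tr}K$ satisfies $K=\mathcal R(\Sigma)$. Lemma II.1 shows that $C(\kappa)$ is at least its value.

Conversely, take any code. Let $\Sigma_t$ be the error covariance of the best affine estimate of $(S_t,X_t)$ from $Y^{t-1}$. Since $W_t$ is independent of $(S_t,X_t,Y^{t-1})$, the corresponding error covariance of $(S_{t+1},Y_t)$ is $\mathcal T(\Sigma_t)$. Thus $K_1=0$ and $K_{t+1}=\mathcal R(\Sigma_t)$.

The Gaussian entropy bound in (II.2) gives $I(M;Y^n)\le\sum_tJ(\Sigma_t)$. By concavity, the average $\overline\Sigma$ of $\Sigma_1,\dots,\Sigma_n$ satisfies
$$\mathcal R(\overline\Sigma)\succeq\frac1n\sum_{t=1}^nK_{t+1}\succeq\overline K.$$
So $\overline\Sigma$ is feasible, and $I(M;Y^n)\le nJ(\overline\Sigma)$. ∎

### C. Closed-Form Formulas of Feedback Capacity

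Under (FU), put $\mu=(\kappa+N)/p$ and
$$\Delta_t=I+H_tQ_t^{-1}H_t^T,\qquad L_t^*=F_tQ_t^{-1}H_t^T\Delta_t^{-1},$$
$$\mathcal N_t=\begin{pmatrix}I&-L_t^*\\0&I\end{pmatrix}\Theta_t,\qquad \Sigma_t^*=\mu\mathcal Q_t^{-1}-\mathcal P_t.$$
The next lemma shows that $\Sigma_t^*$ solves the Riccati recursion at every power, whether or not it is a covariance matrix.

**Lemma II.2.** Under (FU),
$$\mathcal N_t^T\operatorname{diag}(Q_{t+1},\Delta_t^{-1})\,\mathcal N_t=\mathcal Q_t,\qquad \det\Delta_t=(\det F_t)^2\frac{\det Q_{t+1}}{\det Q_t},\tag{II.7}$$
$$\Theta_t(\Sigma+\mathcal P_t)\Theta_t^T=\mathcal T_t(\Sigma)+\operatorname{diag}(P_{t+1},0)\quad\text{for all }\Sigma.\tag{II.8}$$
Moreover,
$$\Psi_t(\Sigma_t^*)=\mu\Delta_t,\quad L_t(\Sigma_t^*)=L_t^*,\quad \mathcal R_t(\Sigma_t^*)=K_{t+1}^*,\quad \operatorname{tr}\Pi_t^*=p\mu-\mathbf E|V_t^\circ|^2.\tag{II.9}$$

*Proof.* From (I.3), $F_t^TQ_{t+1}F_t=Q_t+H_t^TH_t$. The matrix $\Theta_t\mathcal Q_t^{-1}\Theta_t^T$ has lower right block $\Delta_t$ and upper right block $L_t^*\Delta_t$. The upper left block of its inverse is
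$$F_t^{-T}(Q_t+H_t^TH_t)F_t^{-1}=Q_{t+1}.$$
Its Schur complement is therefore $Q_{t+1}^{-1}$, which means
$$\mathcal N_t\mathcal Q_t^{-1}\mathcal N_t^T=\operatorname{diag}(Q_{t+1}^{-1},\Delta_t).$$
Taking inverses and determinants gives (II.7).

Next, $\Theta_t$ maps $(S_t^\circ,-V_t^\circ)$ to $(S_{t+1}^\circ-G_tW_t,\,-D_tW_t)$, and $S_{t+1}^\circ$ is independent of $W_t$. Taking covariances gives (II.8). In particular,
$$\mathcal T_t(\Sigma_t^*)=\mu\Theta_t\mathcal Q_t^{-1}\Theta_t^T-\operatorname{diag}(P_{t+1},0).$$
This gives the first three identities of (II.9). The last follows from the definition of $\Sigma_t^*$. ∎

**Theorem II.2 (main result).** Under (FU),
$$C(\kappa)=\gamma+\frac p2\log\frac{\kappa+N}{p}\qquad\text{for }\kappa\ge\kappa_H=p\sigma^2-N.$$
For $0<\kappa<\kappa_H$, the capacity is strictly smaller than this expression.

*Proof.* **Step 1: achievability.** If $\kappa\ge\kappa_H$, then $\mu\ge\sigma^2$, so $\Sigma_t^*\succeq0$ for all $t$. By (II.9), these matrices satisfy the hypotheses of Lemma II.1. The matrices $Q_t^{\pm1}$ are bounded, so by (II.7) the averages of $J_t(\Sigma_t^*)$ converge to $\overline C(\kappa)$. Hence $C(\kappa)\ge\overline C(\kappa)$.

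**Step 2: an upper bound at every power.** Take any code and run the observer with gains $L_t^*$. Define
$$\widetilde E_t=E_t-S_t^\circ,\qquad \widetilde Y_t=X_t+V_t^\circ,\qquad \zeta_t=\begin{pmatrix}\widetilde E_t\\\widetilde Y_t\end{pmatrix},\qquad \overline U_t=\Delta_t^{-1/2}U_t.$$
In these variables the noise terms in (II.1) cancel:
$$\begin{pmatrix}\widetilde E_{t+1}\\U_t\end{pmatrix}=\mathcal N_t\zeta_t.\tag{II.10}$$
By (II.7), every solution of (II.10) obeys the conservation law
$$\widetilde E_{t+1}^TQ_{t+1}\widetilde E_{t+1}+|\overline U_t|^2=\widetilde E_t^TQ_t\widetilde E_t+|\widetilde Y_t|^2.\tag{II.11}$$

The pair $(E_t,X_t)$ depends only on $(M,W^{t-1})$. The centered pair $(S_t^\circ,V_t^\circ)$ depends only on $W_t,W_{t+1},\dots$. The two pairs are independent, so
$$\mathbf E|\widetilde Y_t|^2=\mathbf E|X_t|^2+\mathbf E|V_t^\circ|^2,\qquad \mathbf E\zeta_t\zeta_t^T\succeq\mathcal P_t.\tag{II.12}$$
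Summing (II.11) gives, uniformly over codes,
$$\mathbf E\,\widetilde E_{n+1}^TQ_{n+1}\widetilde E_{n+1}+\sum_{t=1}^n\mathbf E|\overline U_t|^2\le np\mu+o(n).\tag{II.13}$$

Let $x_1,\dots,x_{np}$ be the second moments of the coordinates of $\overline U^n$ in any orthonormal basis. By (II.2), (II.7), subadditivity of entropy and the Gaussian entropy bound,
$$I(M;Y^n)\le n\gamma+\frac12\sum_i\log x_i+o(n).$$
Put $\phi(x)=x-1-\log x\ge0$. Since $\sum_ix_i\le np\mu+o(n)$,
$$I(M;Y^n)\le n\overline C(\kappa)-\frac12\sum_i\phi(x_i/\mu)+o(n).\tag{II.14}$$
In particular, $C(\kappa)\le\overline C(\kappa)$.

**Step 3: a strict loss below the threshold.** Let $\mu<\sigma^2$, and fix $\mu<\mu_1<\mu_2<\sigma^2$. We find a basis in which a fixed fraction of the $x_i$ are at least $\mu_1$. All constants below are independent of $n$ and of the code.

Running (II.10) backwards gives
$$\widetilde E_t=\Phi_{t,n+1}\widetilde E_{n+1}+\sum_{u=t}^n\Phi_{t,u+1}L_u^*U_u.$$
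The matrices $L_u^*$ and $\Delta_u$ are bounded. So (I.3), (II.13) and Young's convolution inequality give
$$\sum_{t=1}^{n+1}\mathbf E|\widetilde E_t|^2\le b_1n.\tag{II.15}$$

Running (II.10) backwards for only $\ell$ steps gives
$$\mathcal Q_t^{1/2}\zeta_t=\mathcal A_t\widetilde E_{t+\ell}+\mathcal B_t\overline U_t^{\,t+\ell-1},\qquad \|\mathcal A_t\|\le b_2\rho^\ell,\quad\|\mathcal B_t\|\le1,\tag{II.16}$$
where $\overline U_t^{\,t+\ell-1}$ stacks $\overline U_t,\dots,\overline U_{t+\ell-1}$ and $b_2$ does not depend on $\ell$. To bound $\mathcal A_t$, set these $\overline U_u$ to zero; then $\widetilde E_t=\Phi_{t,t+\ell}\widetilde E_{t+\ell}$ and $\widetilde Y_t=-H_t\widetilde E_t$. To bound $\mathcal B_t$, set $\widetilde E_{t+\ell}=0$ and sum (II.11) over the window.

By the ergodic theorem, there is $\delta>0$ such that, for large $n$, at least $3\delta n$ indices $t\le n$ have $\sigma_t^2\ge\mu_2$. Fix $\ell$ with
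$$b_2\rho^\ell\sqrt{b_1/\delta}\le\sqrt{\mu_2}-\sqrt{\mu_1}.$$
By (II.15), for large $n$ at least $\delta n$ of these indices also satisfy $t+\ell\le n+1$ and $\mathbf E|\widetilde E_{t+\ell}|^2\le b_1/\delta$.

For each such $t$, (II.12) provides a unit vector $y_t$ with $\mathbf E(y_t^T\mathcal Q_t^{1/2}\zeta_t)^2\ge\mu_2$. The triangle inequality in (II.16) then gives
$$\mathbf E\big(y_t^T\mathcal B_t\overline U_t^{\,t+\ell-1}\big)^2\ge\mu_1.$$
Since $|\mathcal B_t^Ty_t|\le1$, the bound still holds after $\mathcal B_t^Ty_t$ is normalized to unit length.

Some residue class modulo $\ell$ contains at least $\delta n/\ell$ of these indices. Their windows are disjoint, so the corresponding unit vectors are orthonormal in $\mathbb R^{np}$. Complete them to a basis. As $\phi$ increases on $[1,\infty)$, (II.14) yields
$$C(\kappa)\le\overline C(\kappa)-\frac{\delta}{2\ell}\phi(\mu_1/\mu)<\overline C(\kappa).\qquad∎$$

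We next show that a single pole on or inside the unit circle rules out nonsingular innovations. For scalar noise with *all* poles stable, this is due to Fay and Sabag [8]. The kernel argument below is theirs, and the perturbation adapts theirs to a single eigenvector.

**Theorem II.3.** Under (TI), the following are equivalent.

(i) Some optimal time-invariant strategy has $K_Z\succ0$.

(ii) All $|c_i|>1$, and $\kappa>\kappa_H$.

In that case $\Sigma^*$ is the only maximizer of (II.6), and
$$K=\mu Q^{-1}-P,\qquad \Lambda=(HP-DG^TF^{-T})K^{-1},\qquad K_Z=\mu I-\operatorname{cov}(V_t^\circ)-\Lambda K\Lambda^T.\tag{II.17}$$
If $p=1$ and (ii) fails, every optimal time-invariant strategy has $K_Z=0$.

*Proof.* We first show that if all $|c_i|>1$, then a feasible $\Sigma$ with $J(\Sigma)=\overline C(\kappa)$ equals $\Sigma^*$. Put $L'=L(\Sigma)-L^*$. Evaluating $\operatorname{tr}\mathcal Q(\Sigma+\mathcal P)$ by (II.7), (II.8) and (II.3) gives
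$$\operatorname{tr}Q(\mathcal R(\Sigma)-K)+\operatorname{tr}QL'\Psi L'^T+\operatorname{tr}\Delta^{-1}\Psi=\operatorname{tr}\Pi+N\le p\mu.$$
Also $J(\Sigma)=\gamma+\frac12\log\det(\Delta^{-1}\Psi)$. The arithmetic–geometric mean inequality therefore forces $\Psi=\mu\Delta$, $L'=0$ and $\mathcal R(\Sigma)=K$.

Comparing with (II.9), we get
$$\Theta(\Sigma-\Sigma^*)\Theta^T=\operatorname{diag}(K-K^*,0).$$
The upper left block reads $F(K-K^*)F^T=K-K^*$. Since $F^{-j}\to0$, this gives $K=K^*$, and then $\Sigma=\Sigma^*$.

If (ii) holds, then $\Sigma^*\succ0$, and it is optimal by Theorem II.2. This proves (i) and uniqueness. Reading off the blocks of $\Sigma^*$ gives (II.17).

Now let $\Sigma$ be as in (i), realized by independent $E,Z,W$ as in (II.4). Suppose $Kv=0$. Since $K=\mathcal R(\Sigma)$,
$$v^T(FE+GW)=v^TL(\Sigma)\big((H+\Lambda)E+Z+DW\big)\quad\text{almost surely}.$$
The coefficient of $Z$ gives $v^TL(\Sigma)=0$. It follows that $G^Tv=0$ and $KF^Tv=0$. So $\ker K$ is an $F^T$-invariant subspace of $\ker G^T$, and it is zero by controllability. Hence $\Sigma\succ0$.

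Suppose $Fv=cv$ with $|c|\le1$ and $0\ne v\in\mathbb C^r$. Observability gives $Hv\ne0$. Put $w=(v,-Hv)$ and
$$\Sigma'=\Sigma-\epsilon\operatorname{Re}(w\bar w^T)+\operatorname{diag}\big(0,\ \epsilon|Hv|^2I/p\big).$$
For small $\epsilon>0$ this matrix is positive definite and uses the same power. Since $\Theta w=(cv,0)$,
$$\mathcal T(\Sigma')=\mathcal T(\Sigma)+\epsilon\operatorname{diag}\big(-|c|^2\operatorname{Re}(v\bar v^T),\ |Hv|^2I/p\big).$$
Thus $\mathcal R(\Sigma')\succeq K-\epsilon|c|^2\operatorname{Re}(v\bar v^T)\succeq K'$, while $J(\Sigma')>J(\Sigma)$. This contradicts optimality, so all $|c_i|>1$.

Finally, $(1-\epsilon)\Sigma+\epsilon\Sigma^*$ is feasible for small $\epsilon>0$, by $\Sigma\succ0$, (II.9) and concavity of $\mathcal R$. Its rate is at least $(1-\epsilon)C(\kappa)+\epsilon\overline C(\kappa)$. Hence $C(\kappa)=\overline C(\kappa)$. By the first part, $\Sigma^*=\Sigma\succ0$, which means $\kappa>\kappa_H$. ∎

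**Theorem II.4.** Consider the ARMA$(a,c)$ noise (I.4), with any real $a\ne c$ and any $\kappa>0$. For $|c|>1$,
$$N=\frac{c-2a+a^2c}{c(c^2-1)},\qquad
\sigma=\frac{|1-ac|+\sqrt{(1-ac)^2+4(c^2-1)(1-a/c)}}{2(c^2-1)}.\tag{II.18}$$

A) If $|c|>1$ and $\kappa\ge\sigma^2-N$, then $C(\kappa)=\frac12\log\big(c^2(\kappa+N)\big)$, which is (I.5).

B) In every other case, $C(\kappa)=\log|\chi|$, where $\chi$ is a real root of largest modulus of
$$(\chi^2-1)(\chi-a)^2=\kappa(\chi-c)^2.\tag{II.19}$$

*Proof.* Here $T(z)=(z-a)/(z-c)$. For $|c|>1$, we have $T_0=a/c$ and $T_j=(a-c)c^{-j-1}$ for $j\ge1$, which gives $N$. The Hankel matrix in (I.8) is
$$e_0e_0^T+\frac{a-c}{c}vv^T,\qquad e_0=(1,0,\dots)^T,\quad v=(c^{-j})_{j\ge0}.$$
Its two nonzero eigenvalues have sum $(ac-1)/(c^2-1)$ and product $(a-c)/(c(c^2-1))$. This gives $\sigma$, and A) follows from Theorem II.2.

For B), Theorem II.3 shows that an optimal time-invariant strategy has $K_Z=0$. It also has $\Pi=\kappa$, because increasing $\Pi$ preserves the other constraints and increases $J$. So $\Lambda^2K=\kappa$ and $K>0$.

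For any such pair $(\Lambda,K)$, put $\chi=a-\Lambda$. Direct calculation gives
$$\Psi=1+(\chi-c)^2K,\qquad \mathcal R(\Sigma)=\chi^2K/\Psi.$$
The Riccati equation is therefore $\Psi=\chi^2$. This is (II.19), and the rate is $\log|\chi|$. Conversely, every real root of (II.19) differs from $a$, and defines a feasible strategy through $\Lambda=a-\chi$ and $K=\kappa/\Lambda^2$. ∎

**Remark II.1.** Expression B) is the classical one [4]–[6]. Theorem II.4 determines how far it extends to unstable noise.

Part A) removes the restrictions on $a$ in [1]. For example, $(a,c)=(2,3)$ lies outside both regions given there. It also corrects the printed threshold. At $(a,c)=(0,2)$, the expression in [1] gives $\kappa_{min}=(\sqrt{13}-1)/18$, whereas $\kappa_H=(\sqrt{13}+1)/18$. Between these powers, (I.5) exceeds the capacity.

For $a=0$ and $\kappa=1$, the transition occurs at $(c^2-1)^3=c^2$, that is, $|c|\approx1.5247$. This is the transition seen numerically in [12].

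**Remark II.2 (time-varying poles).** Let $V_t=c_tV_{t-1}+W_t$, where the $c_t$ are IID, bounded and known in advance, with essential infimum $c_->1$. Let $q$ be the mean of $c_t^{-2}$ and $\gamma$ the mean of $\log c_t$. Condition (FU) holds with $F_t=H_t=c_t$ and $G_t=D_t=1$, and
$$V_j^\circ=-\sum_{u>j}\frac{W_u}{c_{j+1}\cdots c_u}.$$
So $N=q/(1-q)$. By Remark I.1, $\sigma_t$ is at most its value for the constant sequence $c_-$, and it approaches that value on long runs of coefficients close to $c_-$. Theorem II.2 therefore gives
$$C(\kappa)=\gamma+\frac12\log\Big(\kappa+\frac q{1-q}\Big)
\iff
\kappa+\frac q{1-q}\ge\bigg(\frac{1+\sqrt{4c_-^2-3}}{2(c_-^2-1)}\bigg)^2.$$

### D. Nonfeedback Capacity and the Gain from Feedback

Let $p=1$, and let $\int$ denote the mean over the unit circle. Define the water level $\nu$ and the spectrum $f^*=(\nu-|T|^2)_+$ by $\int f^*=\kappa$.

For stationary noise, feedback increases capacity unless the noise is white [6, Corollary 4.3]. Using the frequency-domain variational method of [6], we find all exceptions under (TI).

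**Theorem II.5.** Under (TI) with $p=1$,
$$C^{nfb}(\kappa)=\sum_i\log^+|c_i|-\log|D|+\frac12\int\log\max(\nu,|T|^2).\tag{II.20}$$
Moreover, $C(\kappa)=C^{nfb}(\kappa)$ if and only if all $|c_i|>1$ and
$$\kappa\ge\kappa_\infty\triangleq\max_{|z|=1}|T(z)|^2-N.$$

The proof uses four classical facts.

- For an even integrable spectrum $w\ge0$, the one-step prediction error is $\inf_q\int|q|^2w=\exp\int\log w$, where $q$ ranges over real polynomials with $q(0)=1$ [18].
- If $w$ is continuous and positive, the empirical eigenvalue distributions of its Toeplitz matrices converge to the distribution of $w$ [18].
- Without feedback, every rate below $\liminf_n\frac1{2n}\log\big(\det\operatorname{cov}(Y^n)/\det\operatorname{cov}(V^n)\big)$ is achievable, for Gaussian inputs independent of the noise that meet the power constraint [2, Theorem 1].
- A function in $H^\infty$ whose boundary values vanish on a set of positive measure is zero [19].

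*Proof.* Use a gain $L$ with $F-LH$ nilpotent. With $z$ acting as the delay, (II.1) and the matrix determinant lemma give
$$U=\beta(z)X+\alpha(z)W,\qquad \beta(z)=\det(I-zF),\quad\alpha(z)=\beta(z)T(1/z).$$
By (TI), $\alpha$ and $\beta$ are coprime polynomials of degree at most $r$. Put
$$w_f=|\alpha|^2+|\beta|^2f,\qquad \mathcal J(w)=\frac12\int\log w-\log|D|.$$
By concavity, $f^*$ maximizes $\mathcal J(w_f)$ over $f\ge0$ with $\int f\le\kappa$. The function $w^*=w_{f^*}=\max(\nu|\beta|^2,|\alpha|^2)$ is continuous and positive. Jensen's formula shows that $\mathcal J(w^*)$ is the right side of (II.20).

*Upper bound in (II.20).* For a nonfeedback code, put $f=\frac1n\mathbf E|\sum_{t\le n}X_tz^t|^2$, so that $\int f\le\kappa$. Let $q$ be a real polynomial with $q(0)=1$. The first $n$ terms of $q(z)U$ have entropy $h(Y^n)$. By Parseval's identity, their total second moment is at most $n\int|q|^2w_f$. The Gaussian entropy bound, minimized over $q$, gives $I(M;Y^n)\le n\mathcal J(w_f)\le n\mathcal J(w^*)$.

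*Lower bound in (II.20).* Use a stationary Gaussian input with spectrum $f=(1-\epsilon)f^*+\epsilon\kappa$. Let $\boldsymbol\alpha,\boldsymbol\beta$ be the $n\times n$ lower triangular Toeplitz matrices of $\alpha,\beta$. Then
$$\operatorname{cov}(U^n)\succeq\boldsymbol\alpha\boldsymbol\alpha^T+\epsilon\kappa\boldsymbol\beta\boldsymbol\beta^T.$$
A polynomial identity $\alpha x+\beta y=1$ gives $|v|\le\text{const}\cdot(|\boldsymbol\alpha^Tv|+|\boldsymbol\beta^Tv|)$, uniformly in $n$. Since $f$ is also bounded, the eigenvalues of $\operatorname{cov}(U^n)$ stay in a compact subset of $(0,\infty)$.

This covariance differs from the Toeplitz matrix of $w_f$ only in its first $r$ rows and columns. By interlacing, $\frac1n\log\det\operatorname{cov}(U^n)\to\int\log w_f$. Thus $C^{nfb}(\kappa)\ge\mathcal J(w_f)$. Letting $\epsilon\to0$ proves (II.20).

*Sufficiency.* If all $|c_i|>1$ and $\kappa\ge\kappa_\infty$, then $\nu=\kappa+N\ge\max|T|^2$. So (II.20) equals $\overline C(\kappa)$, which bounds $C(\kappa)$ from above.

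*Necessity.* Fix $j\ge1$ and a small real $\epsilon$. Consider the two-sided input $X_t=Z_t+\epsilon W_{t-j}$, where $Z$ is stationary Gaussian, independent of $W$, with spectrum $(1-\epsilon^2/\kappa)f^*$. Its power is $\kappa$. Equation (II.1) has a stationary causal solution, in which $U$ has spectrum
$$w^{(\epsilon)}=|\alpha+\epsilon z^j\beta|^2+(1-\epsilon^2/\kappa)|\beta|^2f^*.$$
Let $\Sigma$ be the conditional covariance of $(E_t,X_t)$ given all earlier $U_u$. By stationarity, $K=\mathcal R(\Sigma)$, and $\Psi(\Sigma)$ is the prediction error of $U$. Theorem II.1 gives $C(\kappa)\ge\mathcal J(w^{(\epsilon)})$.

Suppose $C(\kappa)=C^{nfb}(\kappa)$. Then $\mathcal J(w^{(\epsilon)})$ has a local maximum at $\epsilon=0$. Differentiating, and using conjugate symmetry, we obtain
$$\int z^jk=0\quad\text{for all }j\ge1,\qquad k\triangleq\beta\bar\alpha/w^*.$$
As $k$ is bounded, $k\in H^\infty$.

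The set $\{f^*>0\}$ has positive measure, and on it $\nu k=\bar\alpha/\bar\beta=T$. Hence the $H^\infty$ function $\det(zI-F)(\nu k-T)$ is zero. So $T$ is bounded in the unit disc, which means that all $|c_i|>1$.

Also $k=T|\beta|^2/w^*$ on the circle, so $w^*=\nu|\beta|^2$ almost everywhere. Therefore $\nu\ge\max|T|^2$ and $\kappa=\nu-N\ge\kappa_\infty$. ∎

**Remark II.3.** The feedback gains reported in [1] are measured against an IID input. For $\kappa\ge\kappa_\infty$, the capacity (I.5) is in fact achievable without feedback. For $a=0$,
$$\kappa_\infty=\frac{2}{(|c|-1)^2(|c|+1)}.$$
At unit power, the gain that [12] found negligible for large $c$ is therefore exactly zero once $|c|^3\ge c^2+|c|+1$, that is, from $|c|\approx1.8393$ onward.

## III. Conclusion

For fully unstable noise satisfying (FU), with known initial state, the feedback capacity is $\gamma+\frac p2\log\frac{\kappa+N}p$ exactly when $\kappa\ge\kappa_H$. This holds in every order and dimension, and for ergodically varying coefficients.

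For scalar time-invariant fully unstable noise, three norms of the transfer function describe the result. The $L^2$ norm enters the formula, the Hankel norm determines when the formula holds, and the supremum norm determines when feedback stops helping. The scalar first-order channel is solved for all parameters. In the remaining time-invariant cases, the feedback capacity is given by the convex program (II.6).

## References

[1] S. Louka, C. Kourtellaris and C. D. Charalambous, "Feedback capacity formulas of AGN channels driven by nonstationary autoregressive moving average noise," arXiv:2106.04969, 2021.

[2] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[3] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[4] S. Butman, "Linear feedback rate bounds for regressive channels," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

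[5] S. Yang, A. Kavčić and S. Tatikonda, "On the feedback capacity of power-constrained Gaussian noise channels with memory," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[6] Y.-H. Kim, "Feedback capacity of stationary Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[7] M. S. Derpich and J. Østergaard, "Comments on 'Feedback capacity of stationary Gaussian channels'," *IEEE Trans. Inf. Theory*.

[8] D. Fay and O. Sabag, "Feedback capacity of stationary Gaussian channels: An optimal Schalkwijk–Kailath scheme," arXiv:2609.12069, 2026.

[9] J. Su, Y. Xu and G. Han, "Variational characterization of Gaussian feedback capacity: Approximation and attainment," arXiv:2609.15977, 2026.

[10] J. Su and G. Han, "Feedback capacity of ARMA Gaussian channels: A Hermite interpolation approach," arXiv:2612.26803, 2026.

[11] C. D. Charalambous, C. Kourtellaris and S. Loyka, "Time-invariant feedback strategies do not increase capacity of AGN channels driven by stable and certain unstable autoregressive noise," arXiv:1907.10991, 2019.

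[12] O. Sabag, V. Kostina and B. Hassibi, "Feedback capacity of MIMO Gaussian channels," arXiv:2106.01994, 2021.

[13] O. Sabag, V. Kostina and B. Hassibi, "Feedback capacity of Gaussian channels with memory," arXiv:2207.10580, 2022.

[14] C. D. Charalambous and S. Louka, "A Riccati-Lyapunov approach to nonfeedback capacity of MIMO Gaussian channels driven by stable and unstable noise," arXiv:2205.01430, 2022.

[15] Z. Nehari, "On bounded bilinear forms," *Ann. of Math.*, vol. 65, 1957.

[16] W. Arveson, "Interpolation problems in nest algebras," *J. Funct. Anal.*, vol. 20, 1975.

[17] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[18] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications*. University of California Press, 1958.

[19] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.
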